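# A Gap below Full Size for Self-Sustained Clusters in Ising $p$-spin Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica calculations for the fully connected Ising 3-spin model suggest that the self-sustained clusters of an equilibrium configuration grow to fill the system at a temperature near the dynamical transition. We prove that this happens at no positive temperature. We take any fixed $p\ge2$, Gaussian couplings and zero external field, and let the system size tend to infinity at fixed $T>0$. With high probability, every self-sustained cluster other than the whole system then omits a positive fraction of the spins. For clusters with zero margin, the smallest omitted fraction is asymptotic, as $T\to0$, to $2p(p-1)I^2\rho^2/\log^2(1/T)$. Here $I\approx0.4775$ is an explicit integral, and $\rho$ is the density of local fields at zero, which is of order $T$. We also determine the entropy of the clusters near this threshold, to leading order as $T\to0$. No ansatz on replica symmetry is made.

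---

The free energy of mean field spin glasses is given at all temperatures by the Parisi formula [1–3]. Much less has been proved about the structures present in a single equilibrium configuration. The difficulty is greatest at low temperature, where the configuration depends on the couplings in a way that has no simple description.

Yeung and Saad [4] proposed to study *self-sustained clusters* (SSC): sets of spins in which every member feels a stronger field from inside the set than from outside. Their replica symmetric calculation for the Sherrington–Kirkpatrick (SK) model indicated a gap between the whole system, which is trivially self-sustained, and all other SSC. Rocchi, Saad and Yeung [5] computed the entropy of SSC in Gibbs samples of the 3-spin model, and later treated sparse graphs [6].

In [5] the clusters extend up to a size $r_0N$ that grows on cooling. Numerical instabilities prevented the authors from locating the temperature at which $r_0$ reaches one. They placed it between the dynamical temperature $T_d\approx0.681$ and the temperature $T_{TAP}\approx0.764$ at which metastable states appear. This would make the size of SSC a microscopic signature of the glass transition. We know of no rigorous treatment of the question in the literature.

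Here we determine how close to one $r_0$ can be. The gap $1-r_0$ is positive at every $T>0$, so the proposed temperature does not exist. The gap closes as $T\to0$ at the rate $T^2/\log^2(1/T)$, and we give a lower bound and a construction whose leading constants agree. Its width is set by the few spins with nearly vanishing local field.

*Model:* Fix $p\ge2$, and call a $p$-element subset $e\subset[N]$ an edge. For $s\in\{\pm1\}^N$ let $s_e=\prod_{i\in e}s_i$ and
$$H(s)=-\sum_e J_e s_e ,$$
where the $J_e$ are independent centered Gaussians of variance $v=p!/(2N^{p-1})$. The case $p=3$ is the model of [5], and $p=2$ is the SK model. The configuration $s$ is drawn from the Gibbs measure at temperature $T=1/\beta$. "With high probability" (w.h.p.) refers to the joint law of $(J,s)$ as $N\to\infty$ at fixed $T$.

Given $\mathcal C\subset[N]$ and $i\in\mathcal C$, split the local field $h_i=\sum_{e\ni i}J_es_{e\setminus i}$ as $h_i^{\rm in}+h_i^{\rm out}$, where $h_i^{\rm in}$ collects the edges contained in $\mathcal C$. Following [5], $\mathcal C$ is an SSC with margin $\epsilon\ge0$ if
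$$(2h_i^{\rm in})^2>(2h_i^{\rm out})^2+\epsilon\qquad\text{for all }i\in\mathcal C. \tag{1}$$
The curve $r_0(T)$ of [5] refers to $\epsilon=0$, which we assume unless stated otherwise. Let $\mathcal N(\delta)$ be the number of SSC with $(1-\delta)N\le|\mathcal C|<N$. The finite-size version of $1-r_0$ is
$$\Delta_N=\min\{\delta:\mathcal N(\delta)>0\}.$$

The answer involves one number from the Parisi solution. Let $\xi(t)=t^p/2$, let $\mu$ be the Parisi measure, and put $\gamma(t)=\beta\mu[0,t]$. Define $\Psi$, $u=\partial_x\Psi$ and $X$ by
$$\partial_t\Psi+\tfrac12\xi''(\partial_x^2\Psi+\gamma u^2)=0,\qquad \Psi(1,x)=T\log\cosh\beta x, \tag{2}$$
$$dX_t=\xi''(t)\gamma(t)u(t,X_t)\,dt+\sqrt{\xi''(t)}\,dW_t,\qquad X_0=0, \tag{3}$$
with $W$ a Brownian motion. The empirical law of the $|h_i|$ converges to that of $|X_1|$ (Lemma 3). We write $\rho=\rho(T)$ for the density of $X_1$ at zero. With $\Phi$ the standard normal distribution function, set
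$$L(\theta)=-\log\Phi(\theta),\qquad I=\int_0^\infty L(\theta)\,d\theta\approx0.4775,\qquad b=\frac{p(p-1)}2 .$$

*Analysis:* We first give the heuristic that the proofs make precise. Removing $\delta N$ spins creates outer fields of variance about $b\delta$. Spin $i$ then satisfies (1) with probability about $\Phi(|h_i|/(2\sqrt{b\delta}))$. Multiplying these probabilities and counting the sets that can be removed suggests
$$N^{-1}\log\mathcal N(\delta)\approx\delta\log(1/\delta)-4I\rho\sqrt{b\delta}. \tag{4}$$
The right side is negative for small $\delta$ whenever $\rho>0$. If $\rho$ is of order $T\ll1$, it changes sign near
$$\delta_*=\frac{4bI^2\rho^2}{\ell^2},\qquad \ell=\log(1/T). \tag{5}$$

The first obstacle is that the couplings are not Gaussian given $s$. After the classical gauge transformation [7], however, their law is strongly log-concave at every temperature. Its log-density relative to the Gaussian law is also $2\beta$-Lipschitz in the $\ell^1$ norm. This lets us resample the outer fields with the total fields held fixed, and shows that they are nearly Gaussian on scales below $T$.

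The second obstacle is that a first moment does not produce clusters. Choosing the removed set is a sparse perceptron problem, with one constraint for each spin of small field. We treat it by the second moment method, as in [8], using the block structure of sparse regression codes [9] and Frieze's combination of the second moment with concentration [10]. Repetition on disjoint groups of spins makes failure so unlikely that the conclusion transfers to the Gibbs measure. A few violated constraints remain. As in [11], they are repaired in a separate stage, which here consists of removing further spins.

The relation $\rho\asymp T$ is the thermal form of the pseudogap predicted for the SK model in [12]. We prove the estimate that we need from the optimality conditions of the Parisi measure [13,14] and the cavity description of local fields [3,15].

*Results:* Constants $c,C>0$ depend only on $p$, and $\bar T=\min(T,1)$. The proofs are in the Supplemental Information.

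**Theorem 1.** *For every fixed $T>0$ and every margin $\epsilon\ge0$, w.h.p.*
$$\Delta_N\ge \frac{c\,\bar T^2}{\log^2(e/\bar T)} .$$

This excludes all clusters that omit a nonzero $o(N)$ number of spins, including those that omit just one. The order of the bound cannot be improved as $T\to0$.

**Theorem 2.** *Let $\epsilon=0$ and $\eta>0$. There is $T_0=T_0(p,\eta)>0$ such that, for every fixed $0<T<T_0$, w.h.p.*
$$(1-\eta)\delta_*\le\Delta_N\le(1+\eta)\delta_* .$$
*Moreover $cT\le\rho\le CT$, so that $\delta_*\asymp T^2/\log^2(1/T)$.*

For $p=3$ the threshold is $12I^2\rho^2/\ell^2\approx2.74\,\rho^2/\ell^2$. Beyond it the clusters are exponentially numerous, and their rescaled entropy does not depend on $p$.

**Theorem 3.** *Let $\epsilon=0$, $x>1$ and $\eta>0$. There is $T_0=T_0(p,x,\eta)>0$ such that, for every fixed $0<T<T_0$, w.h.p.*
$$\left|\frac{\log\mathcal N(x\delta_*)}{2\ell\delta_*N}-\left(x-\sqrt x\right)\right|\le\eta .$$

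Theorems 2 and 3 concern temperatures below the range of the replica symmetric calculation of [5]. For the SK model they lie in the phase of full replica symmetry breaking [16]. Even there, the Parisi measure enters the leading order only through $\rho$.

Formula (4) also suggests why the gap was hard to see in [5]. When $\mu$ is the point mass at zero, $\rho=e^{-p\beta^2/4}/\sqrt{\pi p}$. For $p=3$, balancing $\delta\log(e/\delta)$ against $4I\rho\sqrt{3\delta}$ gives $\delta\approx7\times10^{-4}$ at $T_d$ and $\delta\approx2\times10^{-3}$ at $T_{TAP}$. These two values are heuristic. What we prove at those temperatures is that the gap is positive.

*Summary:* At every positive temperature, an extensive gap separates the whole system from all other SSC of a Gibbs sample. The proposed closing of this gap therefore cannot mark the glass transition. For zero margin and $T\to0$, we found the width of the gap and the entropy at its edge to leading order. These results are static, and leave open whether SSC with a large margin control slow dynamics.

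---

## Supplemental Information

Sections A and B establish the properties of the couplings and local fields that we need. Section C bounds the number of SSC from above, and Section D constructs them. Throughout, $\bar\beta=1/\bar T$ and $N$ is large.

### A. The couplings seen from a Gibbs sample

Put $g_e=J_es_e$, and write $g(\mathcal E)=\sum_{e\in\mathcal E}g_e$ for a set of edges $\mathcal E$. Define
$$y_i=s_ih_i=g(\{e\ni i\}),\qquad \sigma_i=\operatorname{sgn}y_i,\qquad w_i(D)=g(\{e\ni i:\ e\cap D\ne\emptyset\}).$$
Since $(y-w)^2-w^2=y(y-2w)$, the complement of $D$ is an SSC exactly when
$$\operatorname{slack}_i(D):=\tfrac12|y_i|-\sigma_iw_i(D)>0\qquad\text{for all }i\notin D. \tag{6}$$

Let $\mathbb P$ be the law of $g$, and let $\mathbb P_0$ be the Gaussian law of $J$. Summing over $s$ and using the symmetry of $\mathbb P_0$ gives
$$\frac{d\mathbb P}{d\mathbb P_0}(g)=R(g):=\frac{2^Ne^{\beta\sum_eg_e}}{Z(g)},\qquad Z(g)=\sum_se^{\beta\sum_eg_es_e}.$$
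It follows that
$$R\le2^N,\qquad |\log R(g+d)-\log R(g)|\le2\beta\|d\|_1. \tag{7}$$

The function $\log Z$ is convex, so $R$ is log-concave. The Bakry–Émery criterion [17] gives, for every $F$ that is 1-Lipschitz in the Euclidean norm,
$$\mathbb P(F-\mathbb EF\ge t)\le e^{-t^2/(2v)}. \tag{8}$$
All the $g_e$ have the same mean, and $0\le\mathbb E\sum_eg_e\le\mathbb E\max_s(-H(s))\le CN$. Hence
$$0\le\mathbb Eg_e\le Cv. \tag{9}$$

An *$(m,\vartheta)$-system* consists of $m$ distinct sites $i$, each with a set $\mathcal E_i$ of at most $\vartheta N^{p-1}$ edges containing $i$.

**Lemma 1.** *Fix a family of at most $e^E$ $(m,\vartheta)$-systems, where $E\ge m$. With probability at least $1-e^{-E}$, all of them satisfy*
$$\frac1m\sum_i|g(\mathcal E_i)|\le C\left(\vartheta+\sqrt{\vartheta E/m}\right).$$

*Proof.* For a choice of signs, let $d=\sum_i\pm\mathbf 1_{\mathcal E_i}$. An edge lies in at most $p$ of the sets, so $v\|d\|_1$ and $v\|d\|_2^2$ are at most $Cm\vartheta$. Apply (8) and (9) to $\langle g,d\rangle$, and take a union bound over systems and signs. ∎

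The next lemma transfers very small Gaussian probabilities to $\mathbb P$.

**Lemma 2.** *Let $A$ be an event determined by the couplings of edges that meet $S\subset[N]$. Suppose that $|y_i|\le KT$ for all $i\in S$ on $A$. Then*
$$\mathbb P(A)\le\exp\left(K|S|+C\beta^2|S|^2/N\right)\mathbb P_0(A)^{1/2}.$$

*Proof.* Let $g'$ be the couplings of edges disjoint from $S$, and let $Z'$ be their partition function on $N-|S|$ spins. Jensen's inequality over the spins in $S$ gives $Z\ge2^{|S|}Z'$. Therefore
$$R(g)\le R'(g')\exp\Big(\beta\sum_{e\cap S\ne\emptyset}g_e\Big),$$
where $R'$ is the analogue of $R$ for $g'$, and $\mathbb E_0R'=1$.

The last sum equals $\sum_{i\in S}y_i-Q$, with $Q=\sum_e(|e\cap S|-1)_+g_e$. Integrating out $g'$ gives $\mathbb P(A)\le e^{K|S|}\mathbb E_0[\mathbf 1_Ae^{-\beta Q}]$. Under $\mathbb P_0$, $Q$ is centered Gaussian with variance at most $C|S|^2/N$. Apply the Cauchy–Schwarz inequality. ∎

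### B. Distribution of the local fields

We use three known facts about mixed $p$-spin models.

**(P1)** For any probability measure $\mu$ on $[0,1]$, the solution of (2) is smooth, even and convex in $x$, with $|u|<1$ and $\partial_xu\le\beta$. It converges uniformly, together with its $x$-derivatives, when $\mu$ converges weakly. The process $u(t,X_t)$ is a martingale. The Parisi measure is the unique minimizer of
$$T\log2+\Psi(0,0)-\tfrac12\int_0^1t\,\xi''(t)\gamma(t)\,dt,$$
and the minimum is the limit of $TN^{-1}\mathbb E\log Z$ [2,13,14].

**(P2)** At every point $q$ in the support of the Parisi measure,
$$\mathbb E\,u(q,X_q)^2=q,\qquad \xi''(q)\,\mathbb E\,[\partial_xu(q,X_q)]^2\le1 .$$
See [14, Proposition 1.1].

**(P3)** If $\xi$ contains all powers $t^m$, $m\ge2$, with positive and geometrically decaying coefficients, then $h_1$ converges in law to $X_1$.

Fact (P3) is the cavity computation for generic models. One has
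$$\mathbb Ef(h_1)=\mathbb E\,\frac{\langle f(h_1)\cosh\beta h_1\rangle'}{\langle\cosh\beta h_1\rangle'},$$
where $\langle\cdot\rangle'$ is the Gibbs average without spin 1. The right side is asymptotically a continuous functional of the law of the overlap array. That law converges to the one determined by $\mu$ and the Ghirlanda–Guerra identities; see [3, Sections 2.4 and 3.7] and [15, Section 2]. The limit is $\mathbb Ef(X_1)$ by [15, Theorem 1.2]. These references allow repeated indices in the Hamiltonian. This changes its covariance by $O(1)$, which affects neither the limiting free energy nor the overlap law derived from it.

Let $Y(t)=\#\{i:|h_i|\le t\}$.

**Lemma 3.** *Fix $T>0$. The empirical law of the $|h_i|$ converges in probability to the law of $|X_1|$. On $[0,1/2]$ the latter has a positive density whose logarithm is $C\bar\beta$-Lipschitz. For every $\eta>0$, w.h.p.*
$$\left|\log\frac{Y(t)}{2\rho tN}\right|\le\eta+C\bar\beta t\qquad\text{for all }t\in[N^{-2/3},1/2]. \tag{10}$$

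*Proof. Convergence.* Let $f$ be even, bounded and 1-Lipschitz, and put $F=N^{-1}\sum_if(y_i)$. The Gram matrix of the map $g\mapsto y$ has diagonal entries $n_1=\binom{N-1}{p-1}$ and off-diagonal entries $n_2=\binom{N-2}{p-2}$. Its norm is $pn_1\le C/v$, so (8) gives
$$\mathbb P(|F-\mathbb EF|>t)\le2e^{-ct^2N}.$$

Now sample $s$ from the Hamiltonian $H+\alpha H'$ instead. Here $H'=\sum_{m\ge2}2^{-m}H_m$, and the $H_m$ are independent $m$-spin Hamiltonians. A union bound over configurations shows that, w.h.p., $\max|H'|\le CN$ and the local fields of $H'$ have empirical mean square at most $C$ in every configuration. On this event each Gibbs weight changes by a factor at most $e^{C\alpha\beta N}$.

Thus in the perturbed model $F$ still lies within $C\sqrt{\alpha\beta}$ of the unperturbed mean $\mathbb EF$, w.h.p. Including the fields of $\alpha H'$ changes $F$ by at most $C\alpha$. By (P3),
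$$\limsup_N|\mathbb EF-\mathbb Ef(X_1^\alpha)|\le C(\alpha+\sqrt{\alpha\beta}),$$
where $X^\alpha$ is the diffusion of the perturbed model.

The solution $\Psi$ and the Parisi functional are continuous in the mixture and the measure. By uniqueness, the perturbed Parisi measures converge to $\mu$ as $\alpha\to0$. By convexity the functions $u$ converge too, and they are uniformly Lipschitz in $x$. Hence $X_1^\alpha\to X_1$ in law, and $F\to\mathbb Ef(X_1)$ in probability.

*Regularity.* Define
$$f_i(e)=\frac{\mathbf 1\{i\in e\}-(p-1)/(N-1)}{n_1-n_2}.$$
Adding $f_i$ to $g$ increases $y_i$ by one and fixes all other $y_j$. Also $\|f_i\|_1=2-1/p$. We have $g=g^\perp+\sum_iy_if_i$, with $g^\perp$ independent of $y$ under $\mathbb P_0$.

Enlarge the Gaussian space so that $y_i=\zeta+\tilde y_i$, where $g^\perp,\zeta,\tilde y_1,\dots,\tilde y_N$ are independent. The variance of $\zeta$ is $vn_2=O(1/N)$, and that of $\tilde y_i$ is $v(n_1-n_2)\to p/2$. Extend $\mathbb P$ using the same density $R$.

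By the first bound in (7), $|\zeta|\le C$ w.h.p. Condition on such a value of $\zeta$, on $g^\perp$, and on all $y_j$ with $j\ne i$. By the second bound in (7), the log-density of $y_i$ is then $C\bar\beta$-Lipschitz on $[-1,1]$.

This property is preserved by mixtures and by nonzero weak limits. The law of $X_1$ is equivalent to a Gaussian law, by Girsanov's theorem. This proves the assertion on the density of $|X_1|$, whose value at zero is $2\rho$.

*Small scales.* For any fixed $t_0>0$, the first two parts give (10) on $[t_0,1/2]$, with $\eta/4$ in place of $\eta$. For $t\le t_0$, condition on $\zeta$ and on the set $\{i:|y_i|\le t_0\}$, and reveal the fields in this set one at a time. Each falls in $[-t,t]$ with conditional probability between $(t/t_0)e^{-C\bar\beta t_0}$ and $(t/t_0)e^{C\bar\beta t_0}$.

For $t\ge N^{-2/3}$, the corresponding binomial means are at least of order $N^{1/3}$. Choose $t_0$ with $C\bar\beta t_0\ll\eta$. Chernoff bounds on a geometric grid of $O(\log N)$ values of $t$, and the monotonicity of $Y$, complete the proof. ∎

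**Lemma 4.** *For every $T>0$, $c\bar T\le\rho\le C\bar T$.*

*Proof.* By Lemma 3, $\mathbb P(|X_1|\le\bar T/2)\asymp\rho\bar T$. It suffices to show that this probability is of order $\bar T^2$.

We will use a consequence of Girsanov's theorem and Cauchy–Schwarz. If $\mathbb W$ is the law of (3) without drift, then for events $A$ concerning the path after time $q$,
$$\mathbb P(A\mid X_q=x)\ge\mathbb W(A\mid X_q=x)^2\exp\Big(-\int_q^1\xi''\gamma^2\Big). \tag{11}$$
With $q=0$ this settles the case $T\ge1$. Assume from now on that $T<1$, and write $V=1-u^2$.

*Step 1.* We claim that for $t\in(0,1)$, $d>0$ and integers $j\ge0$, with all functions evaluated at $(t,X_t)$,
$$\mathbb E(\partial_xu)^2\ge\tfrac12\gamma(t)^2\,\mathbb EV, \tag{12}$$
$$\mathbb E\big[\sqrt V;\ jd\le|X_t|<(j+1)d\big]\le\mathbb P(|X_t|\le d). \tag{13}$$
These inequalities hold for any $\mu$. By (P1), it is enough to prove them for finitely supported measures approximating $\mu$ and having the same mass on $[0,t]$.

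On an interval where $\gamma$ equals a constant $m>0$, the function $e^{m\Psi}$ solves the backward heat equation. This preserves the inequality $(e^{m\Psi})''\ge m^2e^{m\Psi}$, which is the same as $\partial_xu\ge mV$. At time 1 we have $\partial_xu=\beta V$, and $\gamma$ is nondecreasing. Backward induction, with convexity when $m=0$, gives
$$\partial_xu\ge\gamma(t)V. \tag{14}$$

Let $\pi_t$ be the density of $X_t$. Where $\gamma$ is constant, $\pi_te^{-\gamma\Psi}$ solves the forward heat equation. At a jump of $\gamma$ it is multiplied by a negative power of $e^{\Psi}$. Both operations preserve the property of being even and nonincreasing on $[0,\infty)$. By (14), $Ve^{2\gamma\Psi}$ also has this property. Hence so does $\pi_t\sqrt V$, which proves (13).

For (12), assume $m=\gamma(t)>0$ and change variables from $x\in[0,\infty)$ to $u\in[0,1)$. Both $P=\pi_t\sqrt V$ and $V$ are nonincreasing in $u$. The mean of $V$ under the normalized weight $V^{-1/2}du$ is $1/2$. Chebyshev's association inequality and (14) give
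$$\mathbb E(\partial_xu)^2\ge2m\int_0^1PV^{1/2}du\ge m\int_0^1PV^{-1/2}du=\frac m2\,\mathbb E\,\partial_xu\ge\frac{m^2}2\,\mathbb EV .$$

*Step 2.* We show that
$$\gamma(t)\le C/\sqrt{1-t}\qquad(0\le t<1). \tag{15}$$
The function $x+\frac12\int_t^1\xi''\gamma$ solves the equation in (2), and its terminal value is below $T\log(2\cosh\beta x)$. By comparison, the minimum in (P1) is at least $\frac12\int_0^1(1-t)\xi''\gamma\,dt$. This minimum is at most $C$ for $T<1$, so $\gamma(1/2)\le C$.

At a support point $q$, (P2) and (12) give $\xi''(q)\gamma(q)^2(1-q)\le2$. For any $t$, either $\gamma(t)\le\gamma(1/2)$, or $\gamma(t)=\gamma(q)$ for a support point $q\in(1/2,t]$. This proves (15).

*Step 3: upper bound.* At $q_*=\max\operatorname{supp}\mu$ we have $\gamma=\beta$, so $1-q_*\le CT^2$. Since $u(t,X_t)^2$ is a submartingale,
$$c\,\mathbb P(|X_1|\le T/2)\le\mathbb E\cosh^{-2}(\beta X_1)\le\mathbb EV(q_*,X_{q_*})=1-q_*\le CT^2.$$

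*Step 4: lower bound.* Let $q$ be the largest point of $\{0\}\cup\operatorname{supp}\mu$ with $q\le1-T^2$, and put $d=\sqrt{1-q}\ge T$. On $[q,1-T^2]$ we have $\gamma=\gamma(q)\le C/d$, and afterwards $\gamma\le1/T$. Thus
$$\int_q^1\xi''\gamma^2\le C,\qquad\int_q^1\xi''\gamma\le Cd,\qquad\int_q^1\xi''\asymp d^2 .$$
Using $1-\tanh\beta z\le2e^{-z/d}$ and the martingale property, we get for $x\ge0$
$$V(q,x)\le2(1-u(q,x))\le4\,\mathbb E[e^{-X_1/d}\mid X_q=x]\le Ce^{-x/d}.$$
If $q>0$, then (P2) and (13) yield
$$d^2=\mathbb EV(q,X_q)\le C\sum_{j\ge0}e^{-j/2}\,\mathbb P(|X_q|\le d).$$
So $\mathbb P(|X_q|\le d)\ge cd^2$, which is also true when $q=0$. For $|x|\le d$, (11) gives $\mathbb P(|X_1|\le T/2\mid X_q=x)\ge c(T/d)^2$. Multiplying the two bounds finishes the proof. ∎

### C. Upper bound on the entropy of self-sustained clusters

Let $\mathcal N_k$ be the number of SSC of size $N-k$, and define
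$$\mathcal S_\eta(\delta)=\delta\log(2e/\delta)-(1-\eta)\,4I\rho\sqrt{b\delta}.$$

**Proposition 5.** *For every $\eta\in(0,1)$ there is $c_\eta>0$, depending only on $p$ and $\eta$, with the following property. For every fixed $T>0$ there are events $\Omega_N$, of probability tending to one, such that*
$$\mathbb E[\mathcal N_k\mathbf 1_{\Omega_N}]\le2e^{N\mathcal S_\eta(k/N)}\qquad\text{for }1\le k\le c_\eta\bar T^2N .$$

*Proof.* We choose $\kappa$ small in terms of $\eta$, and then $c_\eta$ small in terms of $\kappa$. Let $\Omega_N$ be the event (10) with $\kappa$ in place of $\eta$. Fix $D$ of size $k$, put $\mathcal C=[N]\setminus D$, and write $w_i=w_i(D)$. A bar denotes an average over $\mathcal C$.

*Coordinates for the outer fields.* For $i\in\mathcal C$, let $\chi_i$ indicate the edges that contain $i$ and meet $D$. Let $\chi_i'$ indicate those that contain $i$ and avoid $D$. The two families are mutually orthogonal. On vectors with zero sum, the Gram matrices of $(\chi_i')$ and $(\chi_i)$ act, respectively, as the scalars
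$$n'=\binom{N-k-2}{p-1},\qquad n''=\binom{N-2}{p-1}-n'.$$
Set
$$d_i=\frac{\chi_i-\bar\chi}{n''}-\frac{\chi_i'-\bar\chi'}{n'},\qquad\lambda=\frac{n''}{n'+n''},\qquad\tau^2=\frac{vn'n''}{n'+n''}=\frac{bk}N\big(1+O(k/N)\big).$$
Adding $\sum_it_id_i$ to $g$ changes $w_j$ by $t_j-\bar t$ and leaves $y_j$ fixed, for every $j\in\mathcal C$. The ratios $\|\chi_i\|_1/n''$ and $\|\chi_i'\|_1/n'$ tend to one uniformly for $k\le N/2$. Hence $\|d_i\|_1\le5$.

Under $\mathbb P_0$ we may write
$$g=g^\perp+\tau\sum_{i\in\mathcal C}z_id_i,$$
where $g^\perp$ is the component orthogonal to the $d_i$, and the $z_i$ are independent standard Gaussians, independent of $g^\perp$. Extend $\mathbb P$ to $(g^\perp,z)$ using the density $R$. Taking the inner product with $d_i$ gives
$$w_i=\lambda y_i+\tau z_i+\Theta,\qquad\Theta=\bar w-\lambda\bar y-\tau\bar z. \tag{16}$$

The common shift $\Theta$ is negligible. Indeed, $\bar w-\lambda\bar y=\langle g,d\rangle$ for $d=(1-\lambda)\bar\chi-\lambda\bar\chi'$. This vector satisfies $v\|d\|_1\le C\tau^2$ and $v\|d\|_2^2\le C\tau^2/N$. Since $\sum_id_i=0$, the variable $\bar z$ keeps its Gaussian law under $\mathbb P$. For small $c_\eta$, (8) and (9) give
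$$\mathbb P(|\Theta|>\kappa\tau)\le4e^{-c\kappa^2N}. \tag{17}$$

*Resampling.* Condition on $g^\perp$, which determines $(y_i)_{i\in\mathcal C}$, and on all $z_j$ with $j\ne i$. By (7), the density of $\sigma_iz_i$ is a standard Gaussian density times $e^F$, where $|F'|\le10\beta\tau\le\kappa$. Its ratio to the $N(-\kappa,1)$ density is nondecreasing. The conditional probability that $\sigma_iz_i\le\theta$ is therefore at most $\Phi(\theta+\kappa)$.

If $\mathcal C$ is an SSC and $|\Theta|\le\kappa\tau$, then (6), (16) and $\lambda\ge0$ force $\sigma_iz_i\le|y_i|/(2\tau)+\kappa$ for all $i\in\mathcal C$. Successive conditioning yields
$$\mathbb P(\mathcal C\text{ is an SSC},\ |\Theta|\le\kappa\tau\mid g^\perp)\le\exp\Big[-\sum_{i\in\mathcal C}L\Big(\frac{|y_i|}{2\tau}+2\kappa\Big)\Big]. \tag{18}$$

*Summing over sites.* On $\Omega_N$,
$$\sum_{i=1}^NL\Big(\frac{|y_i|}{2\tau}+2\kappa\Big)=\int_0^\infty Y(2\tau z)\,|L'(z+2\kappa)|\,dz\ge4\rho\tau Ne^{-2\kappa}\int_\kappa^{1/\kappa}z\,|L'(z+2\kappa)|\,dz .$$
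Here (10) applies because $\tau\ge cN^{-1/2}$, and because $\bar\beta\tau/\kappa\ll\kappa$ for small $c_\eta$. The last integral tends to $I$ as $\kappa\to0$. So the sum is at least $(1-\eta)4I\rho\sqrt{bkN}$.

The sites of $D$ contribute at most $k\log2$ to this sum. Thus $\Omega_N$ is contained in an event, determined by $g^\perp$, on which (18) is at most
$$2^k\exp\big[-(1-\eta)4I\rho\sqrt{bkN}\big].$$
Since $\rho\le C$, this quantity exceeds the bound (17) when $c_\eta$ is small. Summing over the at most $(eN/k)^k$ sets $D$ proves the proposition. ∎

The function $\mathcal S_\eta(\delta)/\sqrt\delta$ is increasing for $\delta<2/e$. Suppose that $\mathcal S_\eta(\delta)<0$ for some fixed $\delta\le c_\eta\bar T^2$. Then there is $c'>0$, independent of $N$, such that
$$\mathbb E[\mathcal N(\delta)\mathbf 1_{\Omega_N}]\le2\sum_{k\ge1}e^{-c'\sqrt{kN}}\longrightarrow0 .$$
In that case $\Delta_N>\delta$ w.h.p.

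*Proof of Theorem 1.* Take $\eta=1/2$ and $\delta=c_0\bar T^2/\log^2(e/\bar T)$. Then
$$\sqrt\delta\log(2e/\delta)\le C\sqrt{c_0}\log(e/c_0)\,\bar T .$$
By Lemma 4, $\mathcal S_{1/2}(\delta)<0$ for a small $c_0=c_0(p)$. A positive margin only strengthens condition (1). ∎

*Proof of the lower bound in Theorem 2 and the upper bound in Theorem 3.* As $T\to0$, Lemma 4 gives $\delta_*=o(T^2)$ and $\log(1/\delta_*)\sim2\ell$. By (5), $4I\rho\sqrt{b\delta_*}=2\ell\delta_*$. Therefore, for fixed $x>0$,
$$\mathcal S_\eta(x\delta_*)=2\ell\delta_*\big(x-(1-\eta)\sqrt x+o(1)\big).$$
If $x<1$, this is negative for small $\eta$ and $T$, so $\Delta_N>x\delta_*$ w.h.p. If $x>1$, it is positive and is the maximum of $\mathcal S_\eta$ on $(0,x\delta_*]$. Summing over $k$ and applying Markov's inequality bounds $\log\mathcal N(x\delta_*)$ as claimed. ∎

### D. Construction of self-sustained clusters

The second moment computation rests on the following inequality.

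**Lemma 6.** *Let $Z_1,Z_2$ be jointly Gaussian standard normal variables with correlation $q\in[0,1]$. For $\theta\ge-1/20$,*
$$\mathbb P(Z_1\le\theta,\ Z_2\le\theta)\le\Phi(\theta)^{2-q}.$$

*Proof.* Put $P=\Phi(\theta)\ge0.48$, $L=-\log P<1$ and $\phi=\Phi'(\theta)$. The Hermite expansion writes the left side as $P^2(1+\sum_{n\ge1}\alpha_nq^n)$, where
$$\alpha_n\ge0,\qquad\sum_n\alpha_n=e^L-1,\qquad\alpha_1=\phi^2/P^2,\qquad\alpha_2=\theta^2\alpha_1/2 .$$
Comparing a centered square with the disc of equal area gives Pólya's inequality $4P(1-P)\ge e^{-2\theta^2/\pi}$. We also have $L\ge2(1-P)/(1+P)$ and $P/(1+P)\ge1/\pi$. Hence
$$P^2L\ge\frac{e^{-2\theta^2/\pi}}{2\pi}\ge\frac{e^{-3\theta^2/4}}{2\pi}\ge\Big(1+\frac{\theta^2}4\Big)\phi^2,$$
that is, $L\ge\alpha_1+\alpha_2/2$.

Let $A_n=\sum_{m=1}^n(L^m/m!-\alpha_m)$. Then $A_1\ge0$, $A_1+A_2\ge L^2/2$, and $A_n\ge-\sum_{m>n}L^m/m!$. For $q<1$,
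$$\frac{e^{Lq}-1-\sum_n\alpha_nq^n}{1-q}=\sum_{n\ge1}A_nq^n\ge q^2\Big(\frac{L^2}2-\sum_{m\ge4}\frac{(m-3)L^m}{m!}\Big)\ge q^2\Big(\frac{L^2}2-\frac{L^4e^L}{24}\Big)\ge0 .$$
At $q=1$ the claim is an equality. ∎

We now prove the lower bound in Theorem 3. It implies the upper bound in Theorem 2, because $x-\sqrt x>0$ for $x>1$.

**Parameters.** Fix $1<x'<x$. We choose a small $\kappa\le1/60$, then a small $\omega$, then a large $K$, and finally a small $T$. Constants $C_*$ may depend on $p,x,x',\kappa,\omega,K$, but not on $T$ or $N$. In this section $o(1)$ refers to $N\to\infty$ followed by $T\to0$.

Put $\delta=x'\delta_*$ and $k=\lfloor\delta N\rfloor$. Let $j$ be the power of two with
$$\omega k/(2\ell)<j\le\omega k/\ell .$$
Call a site *soft* if $|y_i|\le KT$. By Lemmas 3 and 4, w.h.p. there are at most $M=C_*T^2N$ soft sites. Lemma 4 also gives $M\le C_*k\ell^2$. The number of sets $S\subset[N]$ with $|S|\le M$ is thus at most $\exp(C_*k\ell^3)$.

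To each such set $S$ we attach the following deterministic objects. Let $U$ consist of the first sites outside $S$, as many as needed to make $|S\cup U|=\lfloor N/\ell^5\rfloor$. Inside $U$ fix $\lceil\ell^6\rceil$ disjoint *groups*. Each group consists of $k$ blocks of
$$n=\lfloor1/(4\delta\ell^{11})\rfloor$$
sites, so that $\log n=(2+o(1))\ell$. A *transversal* of a group is a set with one site from each of its blocks.

For $i\in S$ and $l\in U$, let $B_{il}$ be the sum of $g_e$ over the edges with $e\cap(S\cup U)=\{i,l\}$. Under $\mathbb P_0$ these are independent centered Gaussians of variance $a^2/k$, where
$$a^2=kv\binom{N-\lfloor N/\ell^5\rfloor}{p-2}=(1+o(1))\,b\delta .$$

**Step 1: satisfying almost all soft constraints.** An *instance* consists of a set $S$ with $|S|\le M$, signs $(\sigma_i)_{i\in S}$, and thresholds $\theta_i\in\kappa\mathbb Z\cap[-3\kappa,\ell^2]$. We require
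$$\Lambda:=\sum_{i\in S}L(\theta_i)\le(1-\nu)k\log n,\qquad\text{where }\nu=\tfrac12\big(1-1/\sqrt{x'}\big)>0 .$$
There are at most $\exp(C_*k\ell^3)$ instances. Call a transversal $D$ *good* if
$$\sigma_i\sum_{l\in D}B_{il}\le a(\theta_i+\kappa) \tag{19}$$
for all but at most $j$ sites $i\in S$.

**Lemma 7.** *W.h.p., every instance whose set $S$ consists of soft sites has at least $\frac12n^ke^{-\Lambda}$ good transversals.*

*Proof.* Fix an instance and one group, and work first under $\mathbb P_0$. Let $\mathcal Z$ count the transversals with $\sigma_i\sum_{l\in D}B_{il}\le a\theta_i$ for all $i\in S$. Then $\mathbb E_0\mathcal Z=n^ke^{-\Lambda}$.

Two independent uniform transversals share a $\mathrm{Bin}(k,1/n)$ number of sites. If they share $r$ sites, their sums have correlation $r/k$. Lemma 6 gives
$$\frac{\mathbb E_0\mathcal Z^2}{(\mathbb E_0\mathcal Z)^2}\le\Big(1+\frac{e^{\Lambda/k}-1}n\Big)^k\le\exp(kn^{-\nu}).$$
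By the Paley–Zygmund inequality, the event $A=\{\mathcal Z\ge\frac12\mathbb E_0\mathcal Z\}$ has probability at least $\frac14\exp(-kn^{-\nu})\ge\exp(-k/\ell^2)$.

Let $G=\sqrt k\,B/a$, restricted to the columns of the group. This is a standard Gaussian matrix. Gaussian concentration [17] gives, in Frobenius distance,
$$\mathbb P_0(A)\,\mathbb P_0(\operatorname{dist}(G,A)\ge t)\le e^{-t^2/4}.$$
Except with probability $\exp(-k/\ell^2)$, there is therefore $G'\in A$ with $\|G-G'\|_F^2\le8k/\ell^2$.

For any transversal $D$, the vector $(G-G')\mathbf 1_D/\sqrt k$ has norm at most $\|G-G'\|_F$. At most $8k/(\kappa\ell)^2\le j$ of its entries exceed $\kappa$ in absolute value. So every transversal counted by $\mathcal Z(G')$ is good for $G$.

The groups are independent under $\mathbb P_0$, so they all fail with probability at most $\exp(-k\ell^4)$. Since $\beta^2M/N\le C_*$, Lemma 2 shows that
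$$\mathbb P(\text{all sites of }S\text{ are soft and all groups fail})\le\exp\big(C_*k\ell^2-k\ell^4/2\big).$$
For small $T$, the sum of this bound over all instances tends to zero as $N\to\infty$. ∎

Now take $S$ to be the set of all soft sites, with $\sigma_i=\operatorname{sgn}y_i$ and
$$\theta_i=\kappa\Big\lfloor\frac{|y_i|}{2a\kappa}\Big\rfloor-3\kappa. \tag{20}$$
These thresholds lie in the permitted range because $KT/a\le C_*\ell$. They satisfy $\theta_i\ge|y_i|/(2a)-4\kappa$, so
$$\Lambda\le\int_0^\infty Y\big(\min(2az,KT)\big)\,|L'(z-4\kappa)|\,dz .$$
Use the upper bound in (10). The range $2az<N^{-2/3}$ is negligible as $N\to\infty$. Since $\beta a\to0$ as $T\to0$, dominated convergence gives, w.h.p.,
$$\Lambda\le(1+C\kappa+o(1))\,4I\rho aN=(1+C\kappa+o(1))\,2\ell\delta_*N\sqrt{x'}. \tag{21}$$
On the other hand,
$$k\log n=(1+o(1))\,2\ell\delta_*Nx'. \tag{22}$$
For small $\kappa$ and $T$ these data form an instance, and Lemma 7 applies.

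**Step 2: almost all sites have slack at least $\kappa a$.** Two applications of Lemma 1, both with $m=j$, control the remaining errors.

First, w.h.p. the following holds for every $D$ of size $k$: fewer than $j$ sites $i\notin D$ have $|w_i(D)|>KT/4$. Indeed, take $\vartheta=\delta$ and $E=Ck\ell$, which covers the choices of $D$ and of $j$ sites. The average of $|w_i(D)|$ over these sites is at most
$$C\ell\sqrt{\delta/\omega}\le CT\sqrt{x/\omega},$$
by Lemma 4. We choose $K$ so that this is less than $KT/4$.

Second, w.h.p. the following holds for every $S$ with $|S|\le M$ and every associated transversal $D$: fewer than $j$ sites $i\in S$ have
$$\Big|w_i(D)-\sum_{l\in D}B_{il}\Big|>\kappa a .$$
This difference is a sum over edges that contain $i$, a site of $D$, and a third site of $S\cup U$. We may take $\vartheta=\delta\ell^{-5}$ and $E=C_*k\ell^3$. The average over any $j$ sites is then at most $C_*\sqrt{\delta/\ell}=o(a)$.

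Let $D$ be a good transversal for the instance (20). Let $\mathcal B$ be the union of the two exceptional sets above and the exceptional set in (19), so that $|\mathcal B|\le3j$. A soft site outside $\mathcal B$ has slack at least $|y_i|/2-a(\theta_i+2\kappa)\ge\kappa a$. Any other site outside $D\cup\mathcal B$ has slack at least $KT/4\ge\kappa a$. Thus
$$\operatorname{slack}_i(D)\ge\kappa a\qquad\text{for all }i\notin D\cup\mathcal B. \tag{23}$$

**Step 3: removing the exceptions.** Removing $\mathcal B$ may create new violations of (6). The next lemma shows that the resulting avalanche stops quickly.

**Lemma 8.** *Let $m=4j$, with $\omega$ small in terms of $p$ and $\kappa$. W.h.p., for every $D$ of size $k$ and every sequence $i_1,\dots,i_m$ of distinct sites outside $D$,*
$$\sum_{r=1}^m\big|w_{i_r}(D\cup\{i_1,\dots,i_{r-1}\})-w_{i_r}(D)\big|<\kappa aj .$$

*Proof.* There are too many orderings for a direct union bound, so we use a dyadic decomposition. For $0\le h\le\log_2m$, cut the sequence into $2^h$ consecutive segments of equal length. Let $\mathcal E_r^h$ be the set of edges that contain $i_r$ and meet a segment preceding that of $i_r$. These sets increase with $h$, and $\mathcal E_r^0=\emptyset$.

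Put $\mathcal F_r^h=\mathcal E_r^h\setminus\mathcal E_r^{h-1}$. Let $\mathcal F_r^h(D)$ consist of the edges of $\mathcal F_r^h$ that meet $D$. The $r$-th difference in the lemma equals
$$\sum_{h\ge1}\big[g(\mathcal F_r^h)-g(\mathcal F_r^h(D))\big].$$

For given $r$ and $h$, all edges of $\mathcal F_r^h$ meet one particular segment of length $m2^{-h}$. So the sets $\mathcal F_r^h$ form an $(m,\vartheta_h)$-system with $\vartheta_h=m2^{-h}/N$. This system depends only on the set of sites and their assignment to segments. There are at most $\exp[Cm(\ell+h)]$ possibilities.

The sets $\mathcal F_r^h(D)$ form an $(m,\delta\vartheta_h)$-system, with at most $\exp[Cm(\ell+h)+Ck\ell]$ possibilities. For small $T$ we have $\delta k\le m$. Lemma 1 therefore bounds the average for both kinds of system by $C\sqrt{\vartheta_h(\ell+h)}$. The total failure probability over all $h$ tends to zero.

Summing over $h$, the left side in the lemma is at most
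$$Cm\sqrt{m\ell/N}\le Cj\sqrt{\omega\delta}.$$
This is less than $\kappa aj$ for small $\omega$. ∎

Start from a good transversal $D$ and add the sites of $\mathcal B$ in any order. Then, while some site outside the current set has nonpositive slack, add one such site. By (23), each site added after $\mathcal B$ contributes at least $\kappa a$ to the sum in Lemma 8. If $4j$ sites were added in total, at least $j$ would be of this kind, which is impossible.

The process therefore ends at a set $D'\supset D$ whose complement is an SSC. For small $T$,
$$k\le|D'|<k+4j\le\min(2k,\ x\delta_*N).$$
A given $D'$ contains at most $2^{2k}$ transversals. By Lemma 7, w.h.p.
$$\mathcal N(x\delta_*)\ge2^{-2k-1}n^ke^{-\Lambda}.$$
With (21) and (22), this gives
$$\frac{\log\mathcal N(x\delta_*)}{2\ell\delta_*N}\ge x'-(1+C\kappa)\sqrt{x'}-o(1).$$
Taking $x'$ close to $x$ and $\kappa$ small completes the proofs of Theorems 2 and 3. ∎
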